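# EXACT AND LIMITING BREAKDOWN POINTS IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a regression function is bounded on one or both sides, the breakdown points of the least median of squares (LMS) and least trimmed squares (LTS) estimators depend on the data. Stromberg and Ruppert gave upper and lower bounds for them. We find the finite sample breakdown function exactly, apart from the treatment of ties, for LMS under any regression function and for LTS in any direction in which the function is unbounded. In these cases we also find its almost sure limit, for i.i.d. observations with a continuous conditional distribution and a model whose level sets form a Vapnik–Chervonenkis class. For strictly monotone models $g(\alpha+\beta^Tx)$, with independent symmetric unimodal errors and a design that puts no mass on hyperplanes, one equation gives the limiting LMS breakdown point whenever the value it yields is at least 1/6. If the design is also bounded and the error variance $\sigma^2$ is small, we obtain the LTS limit even when $g$ is bounded on both sides. As $\sigma\to0$ this limit falls short of 1/2 by an explicit multiple of $\sigma^2$, whereas under normal errors the LMS shortfall is exponentially small.

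KEY WORDS: Bounded regression function, Breakdown function, Least median of squares, Least trimmed squares, Replacement contamination.

## 1. INTRODUCTION

This article asks how many observations must be replaced to break down a robust nonlinear fit. Let $k=\lfloor n/2\rfloor+1$. The LMS estimator minimizes the $k$th smallest squared residual, and the LTS estimator minimizes the sum of the $k$ smallest (Rousseeuw 1984). In linear regression with a design in general position, both have a breakdown point (Donoho and Huber 1983) near 1/2, whatever the responses. A logistic or exponential curve, however, can degenerate while staying close to part of the data.

Stromberg and Ruppert (1989, 1992), hereafter SR, defined breakdown through the fitted values. We use the theorem numbers of their 1989 report. Their Theorem 3 gives a lower bound for unbounded regression functions. Their Theorems 5–8 give data-dependent upper and lower bounds for monotone $g(\alpha+\beta x)$ with $g$ bounded on one or both sides. They note that these bounds cannot identify the breakdown point unless it has its largest value.

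Sakata and White (1995) and Genton and Lucas (2003) proposed other definitions of breakdown. Vandev and Neykov (1998) and Müller and Schäfer (2010) obtained lower bounds for trimmed estimators from a fullness parameter. Davies and Gather (2005) showed that other estimators can exceed 1/2 in the logistic growth model. Exact data-dependent results exist for M-estimators of location (Huber 1984; Ke and Avella Medina 2026). We know of no earlier result that closes the gap between the bounds of SR.

We work with the model

$$y_i=h(x_i,\theta_0)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\theta_0\in\Theta\subset\mathbb R^p$, and $h$ is measurable in $x$ and continuous in $\theta$. As in SR, a replacement may have any covariate value and any response.

Replacement both adds bad points and removes good ones. Removing well fitted points harms the true curve, but the estimator may recover by moving to a neighboring curve. The lower bounds of SR allow for no recovery, and their upper bounds take no advantage of removal. Our main work is to measure this effect.

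We borrow three ideas. Placing a point mass near a competing fit is standard in maximum bias calculations, where nothing is removed (Martin, Yohai, and Zamar 1989; Berrendero and Zamar 2001). Placing outliers along the jump of a limiting step function comes from SR. Lemma 1 is a uniform, quantitative relative of the convergence of trimmed empirical measures proved by Cascos and López-Díaz (2008).

Section 2 gives definitions. Section 3 finds the finite sample breakdown function; see Theorem 1. Section 4 finds its limit (Theorem 2), evaluates it for LMS (Theorems 3 and 4), and treats LTS under small noise (Theorem 5). For LTS at a finite end of the range, we prove only a lower bound outside that small noise limit. Section 5 returns to the example of SR. The theorems are proved in the Appendix.

## 2. UPPER AND LOWER BREAKDOWN FUNCTIONS

For $K\subset\{1,\dots,n\}$, let $r_{(1)}\le r_{(2)}\le\cdots$ be the ordered values of $|y_i-h(x_i,\theta)|$, $i\in K$. Put

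$$Q_j(K,\theta)=r_{(j)}^2\ \text{ for LMS},\qquad Q_j(K,\theta)=\sum_{i\le j}r_{(i)}^2\ \text{ for LTS},$$

with $Q_j=0$ if $j\le0$ and $Q_j=\infty$ if $j>|K|$. The estimators minimize $Q_k$ over the full sample.

A minimizer need not exist or be unique. We therefore call any limit point in $[-\infty,\infty]$ of $h(x,\theta_j)$, along any minimizing sequence, a *fitted value* at $x$. A *version* of the estimator selects one fitted value for each sample and each $x$. The *lowest version* selects the smallest.

Let $\underline h(x)$ and $\bar h(x)$ be the infimum and supremum of $h(x,\cdot)$. We consider only nontrivial $x$, for which these differ. The upper breakdown function $\epsilon_n^+(x)$ is the least $m/n$ such that the supremum of the fitted value at $x$, over all replacements of $m$ points, is $\bar h(x)$. Changing the signs of $h$ and $y$ defines the lower function $\epsilon_n^-(x)$, and likewise every other quantity with superscript $-$.

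The breakdown function $\epsilon_n'(x)$ of SR uses the end of the range that is farther from the original fit, or either end if they are equally far. It is thus one of $\epsilon_n^\pm(x)$. The breakdown point is $\epsilon_n'=\inf_x\epsilon_n'(x)$.

An *index model* has $h(x,\theta)=g(\alpha+\beta^Tx)$, with $x\in\mathbb R^d$, $\theta=(\alpha,\beta)\in\mathbb R^{d+1}$, and $g$ continuous and strictly increasing. Following SR, we write $g\in G_b$ if its range is $(0,\infty)$ and $g\in G_c$ if its range is $(0,1)$.

## 3. FINITE SAMPLE BREAKDOWN PROPERTIES OF THE LMS AND LTS ESTIMATORS

Fix $x$. For $\underline h(x)<c<\bar h(x)$, put

$$\Theta_{>c}=\{\theta:h(x,\theta)>c\},\qquad\Theta_{\le c}=\{\theta:h(x,\theta)\le c\}.$$

Let $M^+(x)$ be the least $m$ such that, for every such $c$, some $K$ of size $n-m$ satisfies

$$\inf_{\Theta_{>c}}Q_{k-m}(K,\theta)<\inf_{\Theta_{\le c}}Q_k(K,\theta).\tag{3.1}$$

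Define $M_0^+(x)$ in the same way with $\le$ in place of $<$. Both depend on the original data alone, and $M_0^+\le M^+\le n-k+1$. They differ only when (3.1) has an exact tie.

**Theorem 1**

(a) For LMS and LTS, every version has $\epsilon_n^+(x)\ge M_0^+(x)/n$.

(b) For LMS with any $h$, and for LTS when $\bar h(x)=\infty$, every version has $\epsilon_n^+(x)\le M^+(x)/n$. For the lowest version,

$$\epsilon_n^+(x)=M^+(x)/n.$$

*Remark:* For $m\le n-k$, the hypotheses of SR's Theorem 3 make the left side of (3.1) diverge while the right side stays bounded. Their lower bounds in Theorems 5–8 replace $Q_k(K,\theta)$ by the full sample value of $Q_{k+m}$. Theorem 1(b) gives the exact value in the settings of their Theorems 5, 6 and 7, in any dimension.

## 4. LARGE SAMPLE BREAKDOWN PROPERTIES

Let the observations be independent copies of $(X,Y)$, with law $P$. Define the *strips*

$$S(\theta,t)=\{(x,y):|y-h(x,\theta)|<t\}.$$

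For a finite measure $\mu$, let $q_u(\mu,\theta)=\inf\{t>0:\mu S(\theta,t)\ge u\}$, and put

$$T_u(\mu,\theta)=q_u^2\ \text{ for LMS},\qquad T_u(\mu,\theta)=\int_0^uq_v^2\,dv\ \text{ for LTS},$$

with $T_u=0$ for $u\le0$. Call $\epsilon\ge0$ *feasible* at $x$ if for every $c$ there is a measure $\mu\le P$, of mass at least $1-\epsilon$, with

$$\inf_{\Theta_{>c}}T_{1/2-\epsilon}(\mu,\theta)\le\inf_{\Theta_{\le c}}T_{1/2}(\mu,\theta).\tag{4.1}$$

Any number larger than a feasible one is feasible, and 1/2 is feasible. Let $\Gamma^+(x)$ be the infimum of the feasible numbers. With independent random signs $\xi_i$, let

$$R_n=E\sup_{\theta,t}\Big|\frac1n\sum_{i=1}^n\xi_i1_{S(\theta,t)}(x_i,y_i)\Big|.$$

Suprema of this kind are assumed measurable.

**Theorem 2**

Suppose the conditional distribution of $Y$ given $X$ is continuous. Let $s\ge1$ and $\gamma=6R_n+3\sqrt{s/n}$. For either estimator, with probability at least $1-2e^{-s}$,

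$$\Gamma^\pm(x)-6\gamma\le M_0^\pm(x)/n\le M^\pm(x)/n\le\Gamma^\pm(x)+6\gamma\quad\text{for all }x.\tag{4.2}$$

If the level sets $\{x:h(x,\theta)>a\}$, $\theta\in\Theta$, $a\in\mathbb R$, form a Vapnik–Chervonenkis (VC) class, then $R_n\to0$. In that case, under the conditions of Theorem 1(b), every version has $\epsilon_n^+(x)\to\Gamma^+(x)$ almost surely, uniformly in $x$.

*Remark:* The model (1.1) need not be correct here. If the strips themselves have VC dimension $V$, then $R_n=O(\sqrt{V/n})$. Index models have half-spaces as level sets. For $g\in G_b$ the farther end is always $+\infty$, so $\epsilon_n'\to\inf_x\Gamma^+(x)$ for both estimators at every noise level.

For LMS the measure $\mu$ can often be eliminated. Suppose that

(E) model (1.1) holds, and $e$ is independent of $X$ with an even density that is nonincreasing on $[0,\infty)$.

Define

$$A(t)=P(|e|<t),\qquad B_x^+(t)=\lim_{c\uparrow\bar h(x)}\ \sup_{\Theta_{>c}}PS(\theta,t),$$

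$$\epsilon_0^+(x)=\inf_{t>0}\max\{A(t)-\tfrac12,\ \tfrac12-B_x^+(t)\},\qquad\Lambda(a)=\max\Big\{a,\frac{2a}{1+6a}\Big\}.$$

The function $\Lambda$ is continuous and increasing, and $\Lambda(a)=a$ for $a\ge1/6$.

**Theorem 3**

Assume (E) and $h(x,\theta_0)<\bar h(x)$. For LMS,

$$\epsilon_0^+(x)\le\Gamma^+(x)\le\Lambda(\epsilon_0^+(x)).$$

Thus $\Gamma^+(x)=\epsilon_0^+(x)$ whenever $\epsilon_0^+(x)\ge1/6$. Equality also holds if $|h(\cdot,\theta)-h(\cdot,\theta_0)|\le\operatorname{med}|e|$ for all $\theta$.

The constant 1/6 cannot be lowered: every value in $(0,1/6)$ occurs as $\epsilon_0^+(x)$ in a model satisfying these assumptions with $\Gamma^+(x)>\epsilon_0^+(x)$.

Next we turn to index models. Let $\delta(x)$ be the distance from $h(x,\theta_0)$ to the nearest finite end of the range of $g$.

**Theorem 4**

Consider an index model with $g\in G_b\cup G_c$. Assume (E), and that $X$ puts no mass on any hyperplane. Let $t^*$ solve

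$$P(|e|<t)+P(|e+\delta(X)|<t)=1,\tag{4.3}$$

and put $\epsilon^*=P(|e|<t^*)-1/2$. Almost surely, for every version of LMS, all limit points of $\epsilon_n'$ lie in $[\epsilon^*,\Lambda(\epsilon^*)]$. If $\epsilon^*\ge1/6$, or if $g\in G_c$ and $\operatorname{med}|e|\ge1$, then

$$\epsilon_n'\to\epsilon^*\quad\text{almost surely.}$$

*Application:* Let $e$ be $N(0,\sigma^2)$. The limit points are then below 1/2 for every $\sigma$, and $\epsilon^*\ge1/6$ whenever $\delta(X)\ge1.4\sigma$. A constant regression function at distance $2\sigma$ from its nearest asymptote gives the limit .28. At distance $4\sigma$ it gives .47.

If $X$ is bounded, then $\Delta=\operatorname{ess\,inf}\delta(X)>0$. By (4.3), $1/2-\epsilon^*$ lies between $P(|e|\ge\Delta/2)$ and $P(|e+\delta(X)|<\Delta/2)$. Normal tail bounds give

$$\tfrac12-\epsilon^*=\exp\{-(1+o(1))\Delta^2/(8\sigma^2)\}\quad\text{as }\sigma\to0.\tag{4.4}$$

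The last theorem shows that LTS behaves quite differently. It includes the setting of SR's Theorem 8.

**Theorem 5**

Consider an index model with $g\in G_b\cup G_c$, where $X$ is bounded and puts no mass on any hyperplane. Let (1.1) hold with $e=\sigma z$, where $z$ is independent of $X$ and has a fixed continuous symmetric distribution with variance 1. For LTS, put $\Gamma^*=\inf_x\min\{\Gamma^+(x),\Gamma^-(x)\}$.

(a) With $\kappa=E[z^2;\,|z|>\operatorname{med}|z|]$,

$$\tfrac12-\Gamma^*=(\kappa+o(1))\,\sigma^2/\Delta^2\quad\text{as }\sigma\to0.$$

(b) For every sufficiently small fixed $\sigma$, every version has $\epsilon_n'\to\Gamma^*$ almost surely.

*Remark:* For $g\in G_b$ and $d=1$, (4.3) is the population form of the lower bound in SR's Theorem 5. That bound is therefore asymptotically exact once it reaches 1/6. For LTS neither of their bounds is exact. With normal errors $\kappa\approx.929$, while the population forms of the two bounds in their Theorem 6 have $1$ and $1-\kappa$ in place of $\kappa$.

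## 5. AN EXAMPLE

SR fit a logistic curve by LMS to the following data, for which $n=13$ and $k=7$.

| x | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| y | .0219 | .0001 | .1064 | .1738 | .3315 | .4893 | .6899 | .8075 | .9136 | .9999 | .9999 | .9803 | .9998 |

Their upper bound shows that four replacements suffice. Theorem 1 shows that, for every version, the breakdown point is $2/13$ and

$$13\,\epsilon_n^+(x)=\begin{cases}4,&x\le-4,\\3,&-4<x\le-2,\\2,&x>-2.\end{cases}$$

For the lower bounds, the curve with index $.75(x-1)$ is within .012 of ten points. So for $m\le3$ the right side of (3.1) is at most $.012^2$ once $c$ is near the end of the range. A limit of diverging fits is monotone and equals 0 or 1 at all design points but at most one. Only the responses at $-3,5,6,8$ are within .012 of 0 or 1. Such a limit therefore fits at most five points within .012. It fits at most four if its value at some $x\le-2$ is 1, and at most three if its value at some $x\le-4$ is 1.

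For the upper bounds, each limit below fits $7-m$ retained points within .0002.

- For $m=2$, remove $-4,7$ and use an increasing step through the point at $-2$.
- For $m=3$, remove $-3,4,7$ and use an increasing step through the point at $-4$.
- For $m=4$, remove $-4,-3,4,7$ and use the constant 1.

No logistic curve fits seven retained points within .0003. It would have to fit three of the points at $-2,\dots,4$, whose logits are

$$-2.128,\ -1.559,\ -.701,\ -.043,\ .800,\ 1.434,\ 2.358.$$

Its slope would then lie in $(.56,.94)$, and its index would lie in $(-4.5,7.3)$ on $[-3,8]$. It would therefore miss $-3,5,6,8$, and so would have to fit $-2,-1,0$. The logits rule this out.

Finally, the set retained for $m=2$, with a step through the point at 4, gives $\epsilon_n^-(x)=2/13$ for $x<4$. Both functions thus equal $2/13$ at $x=0$.

## APPENDIX: PROOFS

Throughout, $\tilde Q$ is the objective function of a contaminated sample.

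**Proof of Theorem 1**

Write $L_c(K)$ for the right side of (3.1). If the $n-m$ observations in $K$ are retained, then

$$Q_{k-m}(K,\theta)\le\tilde Q(\theta)\le Q_k(K,\theta).\tag{A.1}$$

If a fitted value exceeds $c$, then $\inf_{\Theta_{>c}}\tilde Q\le\inf_{\Theta_{\le c}}\tilde Q$. If the smallest fitted value exceeds $c$, the inequality is strict, since otherwise $\Theta_{\le c}$ would contain a minimizing sequence. With (A.1), this proves (a) and shows that the lowest version has $\epsilon_n^+(x)\ge M^+(x)/n$.

Now let $m=M^+(x)$ and fix $c$. It suffices to find a contaminated sample and a $\theta'$ with $\tilde Q(\theta')<\inf_{\Theta_{\le c}}\tilde Q$. Every fitted value is then at least $c$.

*LMS.* Take $K$ and $\theta'\in\Theta_{>c}$ with $t^2=Q_{k-m}(K,\theta')<L_c(K)$, where $t\ge0$. Put all $m$ replacements at $(x,h(x,\theta')+t)$. Then $\tilde Q(\theta')\le t^2$. For $\theta\in\Theta_{\le c}$, the $k$ smallest residuals either all come from $K$ or include a replacement. Hence

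$$\tilde Q(\theta)\ge\min\{L_c(K),\ (t+h(x,\theta')-c)^2\}>t^2.$$

*LTS with $m\le n-k$.* Each $L_c(K)$ is finite. Choose $c'>c$ with $(c'-c)^2>\max_KL_c(K)$. By (3.1) at $c'$, there are $K$ and $\theta'\in\Theta_{>c'}$ with

$$Q_{k-m}(K,\theta')<L_{c'}(K)\le L_c(K).$$

Put all replacements at $(x,h(x,\theta'))$. Then $\tilde Q(\theta')<L_c(K)$, while $\tilde Q\ge\min\{L_c(K),(c'-c)^2\}=L_c(K)$ on $\Theta_{\le c}$.

*LTS with $m=n-k+1$.* Take any $K$ of size $k-1$ and any $\theta'\in\Theta_{>c}$. Put all replacements at $(x,y^*)$ with $y^*>c$. Then $\tilde Q\ge(y^*-c)^2$ on $\Theta_{\le c}$. For large $y^*$ this exceeds $(y^*-h(x,\theta'))^2+Q_{k-1}(K,\theta')$, which is at least $\tilde Q(\theta')$. □

**Proof of Theorem 2**

We use four standard facts (Ledoux and Talagrand 1991; van der Vaart and Wellner 1996; McDiarmid 1989; Sion 1958).

1. For independent $Z_i$ and a uniformly bounded class of functions,
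$$E\sup_f\Big|\sum\{f(Z_i)-Ef(Z_i)\}\Big|\le2E\sup_f\Big|\sum\xi_if(Z_i)\Big|.$$
Replacing $f$ by its positive part $f_+$ at most doubles the right side. Omitting terms does not increase it.
2. A function of $n$ independent variables that changes by at most $1/n$ with each one exceeds its mean by $\sqrt{s/(2n)}$ with probability at most $e^{-s}$.
3. For a class of sets of VC dimension $V$, the average defining $R_n$ is $O(\sqrt{V/n})$. Boolean combinations of a fixed number of sets from VC classes form a VC class.
4. For a separately continuous bilinear function on two convex sets, one of them compact, the infimum and supremum may be interchanged.

Let $P_n$ be the empirical measure, and let $\mu_K$ put mass $1/n$ on each observation in $K$. Write $\|\mu-\nu\|$ for the supremum of $|\mu S-\nu S|$ over strips. Letting $t\to\infty$ shows that this also bounds the difference of total masses.

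**Lemma 1.** With probability at least $1-2e^{-s}$, every $K$ has a $\mu\le P$ with $\|\mu-\mu_K\|\le\gamma$, and every $\mu\le P$ has a $K$ with $\|\mu-\mu_K\|\le\gamma$.

*Proof.* Let $U$ consist of the finite sums $\sum a_j1_{S_j}$ over strips, with $\sum|a_j|\le1$. Put $W=\sup_U|\int u_+\,d(P_n-P)|$. A linear functional has the same supremum in absolute value on $U$ as on the indicators of strips. So facts 1 and 2 give, with the stated probability,

$$W\le4R_n+\sqrt{s/(2n)},\qquad\hat R_n\le R_n+\sqrt{s/(2n)},$$

where $\hat R_n$ is the average defining $R_n$, taken conditionally on the data.

Let $(F,F')$ be $(P,P_n)$ or $(P_n,P)$, and let $\nu\le F'$. The densities of the measures $\mu\le F$ form a weakly compact convex set in $L^2(F)$. By fact 4,

$$\min_{\mu\le F}\|\nu-\mu\|=\sup_U\Big\{\int u\,d\nu-\int u_+\,dF\Big\}\le\sup_U\int u_+\,d(F'-F)\le W.$$

This proves the first claim. It also shows that each $\mu\le P$ is within $W$ of a measure with masses $w_i/n$ at the observations, where $0\le w_i\le1$. Include each $i$ in $K$ independently with probability $w_i$. By fact 1, the expected distance from that measure to $\mu_K$ is at most $2\hat R_n$. Some $K$ achieves this, and $W+2\hat R_n\le\gamma$. □

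Work on the event of the lemma. We may assume $\gamma<1/4$, and we have $\gamma\ge1/n$. The function $T_u$ is nondecreasing in $u$, and $T_{j/n}(\mu_K,\theta)$ equals $Q_j(K,\theta)$ for LMS and $Q_j(K,\theta)/n$ for LTS. From the definition of $q_u$,

$$\|\mu-\nu\|\le\gamma\quad\text{implies}\quad T_u(\mu,\theta)\le T_{u+\gamma}(\nu,\theta).\tag{A.2}$$

For $\lambda>0$,

$$T_{\lambda u}(\lambda\mu,\theta)=T_u(\mu,\theta)\ \text{ for LMS},\qquad T_{\lambda u}(\lambda\mu,\theta)=\lambda T_u(\mu,\theta)\ \text{ for LTS}.\tag{A.3}$$

*From the sample to the population.* Let $\epsilon=M_0^+(x)/n$. Fix $c$, take $K$ satisfying the weak form of (3.1), and take $\mu$ from the lemma. Since $1/2<k/n\le1/2+\gamma$, (A.2) gives

$$\inf_{\Theta_{>c}}T_{1/2-\epsilon-\gamma}(\mu,\theta)\le\inf_{\Theta_{\le c}}T_{1/2+2\gamma}(\mu,\theta).$$

Apply (A.3) with $\lambda=1/(1+4\gamma)$. The right subscript becomes 1/2, the left one is at least $1/2-\epsilon-3\gamma$, and $\lambda\mu$ has mass at least $1-\epsilon-5\gamma$. Hence $\epsilon+5\gamma$ is feasible.

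*From the population to the sample.* By continuity of the conditional distribution and dominated convergence, there is an $\omega>0$ such that

$$P(a\le|Y-h(X,\theta)|<a+\omega)<\gamma\quad\text{for all }a,\theta.$$

For $\mu\le P$ this gives $q_{1/2}\ge\omega$ and $q_{1/2+\gamma}\ge q_{1/2}+\omega$. So $T_{1/2+\gamma}\ge T_{1/2}+\gamma\omega^2$ for both estimators.

Let $\epsilon\le1/2$ be feasible, fix $c$, and take $\mu$ satisfying (4.1). The left side of (4.1) is finite, so the inequality becomes strict when $T_{1/2}$ is replaced by $T_{1/2+\gamma}$. Apply (A.3) with $\lambda=1-4\gamma$, then the lemma and (A.2). We obtain $K'$ with $|K'|\ge n(1-\epsilon-5\gamma)$ and

$$\inf_{\Theta_{>c}}T_{1/2-\epsilon-3\gamma}(\mu_{K'},\theta)<\inf_{\Theta_{\le c}}T_{1/2}(\mu_{K'},\theta).$$

Let $m=\lceil n(\epsilon+5\gamma)\rceil$. If $m\ge n-k+1$, then $M^+(x)\le m$ already. Otherwise $(k-m)/n\le1/2-\epsilon-3\gamma$, so some $\theta'\in\Theta_{>c}$ has $Q_{k-m}(K',\theta')<L_c(K')$. Reduce $K'$ to size $n-m$, keeping the $k-m$ points best fitted by $\theta'$. This cannot decrease $L_c$, so (3.1) holds. Hence $M^+(x)/n\le\epsilon+6\gamma$. The same arguments apply to the lower quantities, which proves (4.2).

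*The VC condition.* Given $\zeta>0$, choose a finite grid on the line whose cells $J$, including the two unbounded ones, satisfy $E\max_JP(Y\in J\mid X)\le\zeta$. This is possible by dominated convergence.

Round the edges $h(x,\theta)\pm t$ of a strip $S$ inward and outward to the grid, allowing the values $\pm\infty$. This gives sets $S'\subset S\subset S''$ with $P(S''\setminus S')\le2\zeta$. The roundings are determined by the indicators of $h(x,\theta)\pm t>a$ at the grid points $a$. So the sets $S'$ and $S''\setminus S'$ range over VC classes. Since

$$\Big|\frac1n\sum\xi_i1_S\Big|\le\Big|\frac1n\sum\xi_i1_{S'}\Big|+P_n(S''\setminus S'),$$

facts 1 and 3 give $\limsup R_n\le2\zeta$. Thus $R_n\to0$. Almost sure convergence follows from Theorem 1 and the Borel–Cantelli lemma with $s=2\log n$. □

**Proof of Theorem 3**

Under (E), the probability $P(|e-s|<t)$ is nonincreasing in $|s|$. The following lemma removes mass from the errors in a way that handles all competing fits at once.

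**Lemma 2.** Let $1/2\le a=A(t)<1$, $b=P(|e-s|<t)$ and $0\le w\le a-b$. There is an open interval $D$, disjoint from $(s-t,s+t)$ and with $P(e\in D)=w$, such that every interval $I$ of length $2t$ satisfies

$$P(e\in I\setminus D)\le\max\{a-w,\ (1-w)/2\}.$$

If $|s|\le t$, the bound may be replaced by $a-w$.

*Proof.* We may assume $s\ge0$ and $w>0$. Let $A(\rho)=w$ and $v=\min(s-t,\rho)$. Take $D=(u,v)$ with probability $w$. If $v=\rho$, use $u=-\rho$. If $v=s-t$, a suitable $u$ exists because $P(-t<e\le v)\ge a-b$.

If $I\supset D$, the probability in question is at most $a-w$. Otherwise $I\setminus D$ lies on one side of $D$.

On the left, its probability is at most $P(e<v)-w\le(1-w)/2$. If $s\le t$, then $v\le0$, and this improves to $1/2-w\le a-w$.

On the right, its probability is at most $(1-w)/2$ when $v=\rho$. When $v=s-t$, it lies in an interval of length $2t$ centered at or beyond $s$. Its probability is then at most $b\le a-w$. □

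Write $\epsilon_0=\epsilon_0^+(x)$ and $B=B_x^+$.

*Lower bound.* Let $0\le\epsilon<\epsilon_0$. Choose $t_1<t_2$ with

$$\tfrac12+\epsilon<A(t_1)<A(t_2)<\tfrac12+\epsilon_0.$$

Then $B(t_2)\le1/2-\epsilon_0$. For $c$ near $\bar h(x)$, we have $\theta_0\in\Theta_{\le c}$ and $PS(\theta,t_2)<1/2-\epsilon$ on $\Theta_{>c}$. Every admissible $\mu$ has $\mu S(\theta_0,t_1)>1/2$. So the left side of (4.1) is at least $t_2^2$ and the right side is at most $t_1^2$. Thus $\epsilon$ is not feasible.

*Upper bound.* Let $\Lambda(\epsilon_0)<\epsilon<1/2$. Choose $\epsilon_1>\epsilon_0$ with $\Lambda(\epsilon_1)<\epsilon$, and $t_1$ with $A(t_1)<1/2+\epsilon_1$ and $B(t_1)>1/2-\epsilon_1$.

Fix $c$. Some $\theta'\in\Theta_{>c}$ has $PS(\theta',t_1)>1/2-\epsilon$. By continuity, $PS(\theta',t)=1/2-\epsilon$ for some $t<t_1$. Write $a=A(t)=1/2+\eta$, so that $\eta<\epsilon_1$. It suffices to find $\mu\le P$ of mass at least $1-\epsilon$ with

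$$\mu S(\theta',t)=\tfrac12-\epsilon,\qquad\sup_\theta\mu S(\theta,t)<\tfrac12,\tag{A.4}$$

for then $t^2$ lies between the two sides of (4.1).

If $\eta<0$, take $\mu=P$. Otherwise put

$$Z=a-P(S(\theta',t)\mid X),\qquad\lambda=\frac{\epsilon}{\eta+\epsilon}.$$

Then $0\le Z\le a$ and $EZ=\eta+\epsilon$. For each $X$, apply Lemma 2 with $s=h(X,\theta')-h(X,\theta_0)$ and $w=\lambda Z$. The endpoints of the resulting interval $D(X)$ are measurable in $X$. Let $\mu$ be $P$ restricted to $\{e\notin D(X)\}$.

This removes mass $\epsilon$, none of it from $S(\theta',t)$. For every $\theta$, the lemma gives

$$\mu S(\theta,t)\le a-E\psi(\lambda Z),\qquad\psi(w)=\min\{w,\ \eta+w/2\}.$$

Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(\lambda Z)\ge(Z/a)\psi(\lambda a)$. Therefore

$$E\psi(\lambda Z)\ge\min\Big\{\epsilon,\ \frac{\eta(\eta+\epsilon)}{1/2+\eta}+\frac\epsilon2\Big\}.$$

The right side exceeds $\eta$ exactly when $\epsilon>\eta$ and $\epsilon>2\eta/(1+6\eta)$. Both hold because $\epsilon>\Lambda(\epsilon_1)$. This proves (A.4).

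If all shifts are at most $\operatorname{med}|e|$, then $\eta\ge0$ implies $|s|\le t$. We may then take $\psi(w)=w$, and the argument needs only $\epsilon>\epsilon_1>\epsilon_0$.

*Sharpness of 1/6.* Let $h(x,\theta)=\theta x$, with $|\theta|<3$ and $\theta_0=0$. Let $e$ be uniform on $(-1,1)$, and let $P(X=1)=\pi=1-P(X=0)$, where $0<\pi<1/2$. At $x=1$ we have $A(t)=t$ and $B(t)=(1-\pi)t$ for $t\le1$. So $\epsilon_0=\pi/(4-2\pi)$, which ranges over $(0,1/6)$ and is less than $\pi/3$.

Suppose some $\epsilon<\pi/3$ is feasible. Take $c>2$, and let $t^2$ be the right side of (4.1). Then $1/2\le t\le1/2+\epsilon<1$, and $\mu S(\theta,t)\le1/2$ for all $\theta\le c$. Strips with $\theta>c$ and half-width at most 1 have no mass at $X=1$. So (4.1) forces

$$\mu(X=0,\ |Y|<t)\ge\tfrac12-\epsilon.$$

The strips $S(\pm1/2,t)$ each contain this set, and together they cover almost all of $\{X=1\}$. One of them therefore has $\mu$-mass at least $1/2-\epsilon+(\pi-\epsilon)/2>1/2$, a contradiction. Hence $\Gamma^+(1)\ge\pi/3>\epsilon_0$. □

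**Proof of Theorem 4**

If $h(x,\theta_j)$ tends to an end of the range of $g$, then $\|\theta_j\|\to\infty$. Along a subsequence, $\theta_j/\|\theta_j\|\to(a,v)$. Off the set $a+v^Tx'=0$, the function $h(x',\theta_j)$ then converges to a *step* $f$. This step equals $\sup g$ where $a+v^Tx'>0$ and equals 0 where $a+v^Tx'<0$.

Conversely, let $v\ne0$ and let $x^\circ$ lie on that hyperplane. The indices

$$j\,v^T(x'-x^\circ)\pm\sqrt j\tag{A.5}$$

converge to the same step. They send the value at $x^\circ$ to the upper and lower end, respectively.

Put $B^*(t)=P(|e+\delta(X)|<t)$. Every step satisfies $|f(X)-h(X,\theta_0)|\ge\delta(X)$. So (E) and dominated convergence give $B_x^\pm\le B^*$. Thus, for every $x$,

$$\epsilon_0^\pm(x)\ge\inf_t\max\{A(t)-\tfrac12,\ \tfrac12-B^*(t)\}=\epsilon^*.$$

If $g\in G_c$ and $\beta_0\ne0$, choose $x^\circ$ with $h(x^\circ,\theta_0)=1/2$ and use (A.5) with $v=\beta_0$. The resulting step takes the nearest end almost everywhere, so $B_{x^\circ}^\pm=B^*$.

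In the other cases, one end is nearest for all $X$. Use a step that takes this value on a half-space of probability at least $1-\zeta$, with $x^\circ$ on its boundary. Then $B_{x^\circ}^\pm\ge B^*-\zeta$.

In either case, both $\epsilon_0^+(x^\circ)$ and $\epsilon_0^-(x^\circ)$ can be made arbitrarily close to $\epsilon^*$. Since $\epsilon_n'(x)$ is one of $\epsilon_n^\pm(x)$, Theorems 1–3 give the result. □

**Proof of Theorem 5**

*Part (a).* Write $\epsilon=1/2-\lambda\sigma^2$.

First let $\lambda>\kappa/\Delta^2$. Choose a small $\zeta>0$ with $\lambda(1-\zeta)(\Delta-\zeta)^2>\kappa$. Any $\mu\le P$ of mass at least 1/2 has $q_v(\mu,\theta_0)\le q_{v+1/2}(P,\theta_0)$, and hence $T_{1/2}(\mu,\theta_0)\le\kappa\sigma^2$.

Since the limits of diverging fits are steps, and $z$ has finite variance,

$$B_x^\pm(\Delta-\zeta)\le P(|\sigma z|\ge\zeta)=o(\sigma^2),$$

uniformly in $x$. So for small $\sigma$, and for $c$ near either end of the range, every $\theta$ beyond $c$ has $PS(\theta,\Delta-\zeta)<\zeta\lambda\sigma^2$. For such $\theta$,

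$$T_{\lambda\sigma^2}(\mu,\theta)\ge(1-\zeta)\lambda\sigma^2(\Delta-\zeta)^2>\kappa\sigma^2.$$

Thus $\epsilon$ is not feasible at any $x$, in either direction.

Now let $0<\lambda<\kappa/\Delta^2$, and choose $\zeta>0$ with $\lambda(\Delta+3\zeta)^2<\kappa$. With positive probability, $h(X,\theta_0)$ is within $\Delta+\zeta$ of a finite end. Suppose this end is 0; the other case is symmetric. Then $P(|Y|<\Delta+2\zeta)$ stays bounded away from zero as $\sigma\to0$.

Put $E_0=\{|z|>\operatorname{med}|z|\}$. Let $\mu$ be $P$ restricted to a set of probability $1/2+\lambda\sigma^2$ that contains $E_0$ and also a subset of $\{|Y|<\Delta+2\zeta\}$ of probability $\lambda\sigma^2$. Every constant fit below $\zeta$ has

$$T_{\lambda\sigma^2}\le\lambda\sigma^2(\Delta+3\zeta)^2.$$

For any $\theta$, truncate the residuals at $N\sigma$ and condition on $X$. This gives

$$T_{1/2}(\mu,\theta)\ge\sigma^2\kappa_N-\lambda N^2\sigma^4,\qquad\kappa_N=\inf_sE[\min\{(z-s)^2,N^2\};E_0].$$

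By symmetry, $E[(z-s)^2;E_0]=\kappa+s^2/2$. Fatou's lemma, applied along a sequence of near minimizers converging in $[-\infty,\infty]$, gives $\kappa_N\to\kappa$. Choosing $N$ large and then $\sigma$ small shows that $\epsilon$ is feasible for lower breakdown. This proves (a).

*Part (b).* Theorems 1(a) and 2 give $\liminf\epsilon_n'\ge\Gamma^*$. We prove the reverse inequality in three steps.

*Step 1: constants.* Let $H$ be an open ball containing the support of $X$. Call $\theta$ *close* if $|h(\cdot,\theta)-h(\cdot,\theta_0)|\le1/8$ on $H$. The close parameters include a neighborhood of $\theta_0$.

There is a $\tau\in(0,1/160]$ such that every $\theta$ that is not close satisfies

$$P(|h(X,\theta)-h(X,\theta_0)|<2\tau)\le1/16.$$

Otherwise a subsequence of fits would converge almost surely to a step, or to $h(X,\theta)$ with $\theta\ne\theta_0$, and the limit would equal $h(X,\theta_0)$ with probability at least 1/16. This is impossible, since hyperplanes have no mass.

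Put $\lambda_0=\kappa/(2\Delta^2)$. Using (a), take $\sigma<\tau/2$ so small that

$$\Gamma^*<\tfrac12-\lambda_0\sigma^2,\qquad P(|e|\ge\tau)<\tfrac1{16},\qquad P(|e|>\tfrac1{16})<\lambda_0\sigma^2.$$

Fix $\epsilon$ strictly between $\Gamma^*$ and $1/2-\lambda_0\sigma^2$, and let $m=\lceil n\epsilon\rceil$. Almost surely, for all large $n$, the following hold.

(i) At least $k+m$ of the errors satisfy $|e_i|\le1/16$, and $\sum e_i^2<n\tau^2/4$.

(ii) Every $\theta$ that is not close has at most $n/8$ original residuals below $\tau$ in absolute value.

(iii) No hyperplane contains more than $d$ of the $x_i$, and no $y_i$ equals 0 or 1.

(iv) For some $x$ and some sign, $m_0=M^\pm(x)\le m-d-1$.

Here (ii) uses $\|P_n-P\|\to0$, which follows from $R_n\to0$, and (iv) uses Theorem 2. We also take $n\ge40$ and $m+1\le n/2$.

*Step 2: a step that beats every curve.* Put $L(K)=\inf_\Theta Q_k(K,\theta)$. In (iv), a single $K_0$ serves for a sequence of levels $c$ tending to the end of the range. This gives a diverging sequence $\theta_j$ with

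$$\limsup Q_{k-m_0}(K_0,\theta_j)\le L(K_0)<\infty.$$

Pass to a limiting step $f$, and discard from $K_0$ the at most $d$ points on its hyperplane. Call the result $K_1$. With residuals measured from $f$, we have $Q_{k-m+1}(K_1,f)\le L(K_0)$. These residuals are positive by (iii), so $Q_{k-m}(K_1,f)<L(K_0)$. Reducing $K_1$ while keeping its best fitted points gives $K$ of size $n-m$ with

$$Q_{k-m}(K,f)<L(K)<n\tau^2/4.\tag{A.6}$$

The last inequality follows from (i).

We may assume that the hyperplane of $f$ contains a point $x^\circ\in H$. If it does not, $f$ is constant on $H$. We then replace $f$ by a step with the same value on the support of $X$, whose hyperplane meets $H$ but misses that support.

*Step 3: the replacements.* Let $\theta_j$ have the index (A.5) for this step, with $\|v\|=1$ and either sign. Put $y_0=7/8$ if $h(x^\circ,\theta_0)\le1/2$, and $y_0=0$ otherwise. For $l=1,\dots,m$, use the replacements

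$$y_l^*=y_0+\frac{l}{8(m+1)},\qquad x_l^*=x^\circ+s_lv,\qquad s_l=\frac{g^{-1}(y_l^*)\mp\sqrt j}{j}.$$

These points lie on the graph of $h(\cdot,\theta_j)$. By (A.6), $\tilde Q(\theta_j)<L(K)$ for large $j$. Every minimizing sequence therefore eventually satisfies $\tilde Q(\theta)<L(K)$. Consider any such $\theta=(\alpha,\beta)$.

This $\theta$ is not close. For large $j$, a close parameter has absolute residuals above $3/16$ at all replacements. By (i), it has absolute residuals of at most $3/16$ at $k$ or more points of $K$. Its objective is therefore $Q_k(K,\theta)\ge L(K)$.

By (A.6), fewer than $n/4$ of the $k$ smallest absolute residuals of $\theta$ are $\tau$ or more. So more than $n/4$ are below $\tau$, and by (ii) more than $n/8$ of these belong to replacements. Their heights span at least $(n/8-1)/(4n)\ge4\tau$. Hence there are $l<l'$ with

$$h(x_l^*,\theta)<y_l^*+\tau<y_{l'}^*-\tau<h(x_{l'}^*,\theta).$$

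Since $s_{l'}-s_l$ is a fixed multiple of $1/j$, it follows that $\beta^Tv\ge c_1j$. The constant $c_1>0$ does not depend on $\theta$ or $j$, because there are only finitely many pairs $l,l'$.

With the upper sign, for large $j$,

$$\alpha+\beta^Tx^\circ\ge g^{-1}(y_{l'}^*-\tau)+c_1\{\sqrt j-g^{-1}(y_{l'}^*)\}\to\infty.$$

With the lower sign, the same calculation at $x_l^*$ gives $\alpha+\beta^Tx^\circ\to-\infty$.

Thus both $\epsilon_n^+(x^\circ)$ and $\epsilon_n^-(x^\circ)$ are at most $m/n$, and $\limsup\epsilon_n'\le\epsilon$. Letting $\epsilon$ decrease to $\Gamma^*$ along a sequence completes the proof. □
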